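# Changes of Variables for $n$-Set Functions

Claude

*Autonomous unpublished manuscript*

The changes of variables between connected open sets of $n$-tuples of sets, or of measurable partitions, are determined for finite atomless measure spaces. A map on such a domain is shown to be affine if it has a bounded surjective derivative at every point, or a continuous derivative that is surjective at one point. In the separable case, by contrast, continuously differentiable maps approximate all continuous ones.

## 1. Introduction

Problems whose unknown is a measurable set, or a finite family of sets, occur in statistics and in regional design [7]. A differential calculus for them was introduced by Morris [12] for one set and extended to $n$ sets by Corley [6]. The closing remarks of [6] note that this calculus has no inverse function theorem and does not cover the requirement that the sets form a partition. In ordinary calculus both would be matters of choosing new coordinates. This suggests a question that seems not to have been asked: *what are the changes of variables for $n$-set functions, i.e., the bijections that preserve differentiability?*

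Some neighboring questions have been studied. The space of measurable subsets of $[0,1]$ is homeomorphic to Hilbert space [3], so it has many homeomorphisms. Its isometries are described in [5], and smooth structures of a different kind on algebras of sets appear in [1]. The closest result on differentiability known to us is the classical fact that a Fréchet differentiable superposition operator on $L_1[0,1]$ is affine [2]. There the operator is assumed to act pointwise, whereas here pointwise action is what must be proved.

In this paper the question is answered for finite atomless measure spaces. On a connected open set, the changes of variables are exactly the maps $S\mapsto B\,\Delta\,\sigma(S)$, where $B$ is fixed and $\sigma$ is a Boolean isomorphism that distorts measure by a bounded factor in both directions. Section 2 contains the definitions. In Section 3 the maps that preserve differentiability are identified. Section 4 contains the main result, Theorem 4.6, which assumes no continuity of the derivative. It yields a global inverse function theorem and shows that the number of parts of a partition is a differentiable invariant. In Section 5 it is shown, for separable spaces, that differentiable maps are nevertheless plentiful, and that an invertible derivative at one point is not enough without continuity.

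## 2. Preliminaries

Let $(X,\mathscr A,\mu)$ and $(Y,\mathscr B,\nu)$ be atomless measure spaces of finite positive measure, and let $k,l\ge2$. Sets and functions that agree almost everywhere are identified.

An ordered partition of $X$ into $k$ sets is regarded as a measurable function $p:X\to\{1,\dots,k\}$. These functions form a complete metric space $P_k(X)$ under $\rho(p,q)=\mu\{p\ne q\}$, with open balls $\mathbf B(p,r)$. A label $a$ also denotes the constant partition, and $q_Ap$ denotes the partition equal to $q$ on $A$ and to $p$ off $A$. Any $p,q$ are joined by an isometric path $t\mapsto q_{A_t}p$, where the sets $A_t\subset\{p\ne q\}$ increase and $\mu(A_t)=t$. Thus balls are connected, and a closed ball is the closure of the open one.

Let $e_1,\dots,e_k$ be the coordinate vectors of $R^k$, and put $\chi_p(x)=e_{p(x)}$ and $|v|=\frac12\sum_a|v_a|$. We write $\|h\|=\int|h|$ and $\langle f,h\rangle=\int f\cdot h$, so that $\|\chi_q-\chi_p\|=\rho(p,q)$. Let $H_k(X)$ be the Banach space of integrable $h:X\to R^k$ with $\sum_ah_a=0$. For every $p$,

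$$h=\sum_{a=1}^k h_a\,(e_a-\chi_p),\qquad h\in H_k(X).\tag{1}$$

Hence the increments $\chi_{a_Ap}-\chi_p=\chi_A(e_a-\chi_p)$ span a dense subspace.

We identify $P_2(X)$ with $\mathscr A$ by $p\mapsto\{p=1\}$, and $H_2(X)$ with $L_1(X)$ by $h\mapsto h_1$. Replacing $X$ by $n$ disjoint copies of itself gives $\mathscr A^n$ with the metric $\sum_i\mu(R_i\Delta S_i)$, which is equivalent to that of [6]. Results on partitions therefore include results on $n$-tuples of sets. Below, $U$ is a nonempty open subset of $P_k(X)$.

**Definition 2.1.** A function $F$ from $U$ to a Banach space is *differentiable* at $p$ if there is a bounded linear operator $DF(p)$ on $H_k(X)$ such that

$$F(q)=F(p)+DF(p)(\chi_q-\chi_p)+o(\rho(p,q)).\tag{2}$$

It is $C^1$ if $DF$ exists on $U$ and is continuous in operator norm. The same terms apply to a map $\Phi:U\to P_l(Y)$ through the function $p\mapsto\chi_{\Phi(p)}\in L_1(Y;R^l)$.

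For a real function on $\mathscr A^n$ this is Definition 3.3 of [6] with bounded partial derivatives, as in Example 3.4 there. Derivatives that are only integrable are treated in Section 3.

Summing (2) over a finite partition $\{A_i\}$ of $X$ gives

$$DF(p)(\chi_q-\chi_p)=\lim\sum_i\,[F(q_{A_i}p)-F(p)]\quad\text{as }\max_i\mu(A_i)\to0,\tag{3}$$

for every $q\in P_k(X)$. So derivatives are unique, and $D\Phi(p)$ maps $H_k(X)$ into $H_l(Y)$. The chain rule, the product rule for bounded bilinear operations, and the mean value inequality along isometric paths have their usual proofs.

**Definition 2.2.** A map $\Gamma:P_k(X)\to P_l(Y)$ is *affine* if there is a bounded linear $T$ with $\chi_{\Gamma(q)}-\chi_{\Gamma(p)}=T(\chi_q-\chi_p)$ for all $p,q$. A map on $U$ is affine if it is the restriction of such a $\Gamma$, which is then unique.

For example, $S\mapsto S\times S$ is a $C^1$ map into the subsets of $X\times X$ that is not affine. To describe affine maps, call $\sigma:\mathscr A\to\mathscr B$ a *bounded homomorphism* if it preserves disjointness and finite unions and satisfies $\nu(\sigma(A))\le C\mu(A)$ for some $C$.

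**Lemma 2.3.** *Let $\Gamma$ be affine with linear part $T$, and put*

$$\sigma(A)=\bigcup_{a,b}\{T(\chi_A(e_a-e_b))\ne0\}.$$

*Then $\sigma$ is a bounded homomorphism, and for all $p,q,A$:*

(a) *if $p=q$ off $A$, then $\Gamma(p)=\Gamma(q)$ off $\sigma(A)$;*

(b) *if $p=q$ on $A$, then $\Gamma(p)=\Gamma(q)$ on $\sigma(A)$;*

(c) *$\sigma(A)$ is the set where the partitions $\Gamma(a_Ap)$, $a=1,\dots,k$, do not all agree.*

*Proof.* Let $A,A'$ be disjoint, and put $u=T(\chi_A(e_a-e_b))$ and $u'=T(\chi_{A'}(e_{a'}-e_{b'}))$. Consider the four partitions equal to $a$ or $b$ on $A$, to $a'$ or $b'$ on $A'$, and to $1$ elsewhere. Their images give functions $v$, $v+u$, $v+u'$, $v+u+u'$ whose values are coordinate vectors. The first and last have the same sum as the middle two, and a sum of two coordinate vectors determines the pair. Hence at almost every point $u=0$ or $u'=0$.

Thus $\sigma(A)$ and $\sigma(A')$ are disjoint, and by linearity their union is $\sigma(A\cup A')$. Since $|u|$ takes only the values $0$ and $1$, we have $\nu(\sigma(A))\le k^2\|T\|\mu(A)$.

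If $p=q$ off $A$, then $\chi_q-\chi_p$ is a sum of terms $\chi_{A'}(e_a-e_b)$ with $A'\subset A$, which proves (a). Applying (a) to $X\setminus A$ proves (b), and (c) restates the definition. ∎

In particular, $\Gamma(p)=\Gamma(a)$ on $\sigma\{p=a\}$, while off $\sigma(X)$ the partition $\Gamma(p)$ does not depend on $p$. The maps to be determined can now be defined.

**Definition 2.4.** A bijection $\Phi$ of $U$ onto an open set $V\subset P_l(Y)$ is a *change of variables* if a real function $F$ is differentiable on $V$ exactly when $F\circ\Phi$ is differentiable on $U$.

## 3. Converses of the Chain Rule

When $\Phi$ and $p$ are fixed, we write $J(q)=\chi_{\Phi(q)}-\chi_{\Phi(p)}$. Every $J(q)$ lies in the closed convex cone $\mathscr K$ of those $u\in H_l(Y)$ with $u_b\ge0$ wherever $\Phi(p)\ne b$. Pointwise,

$$|u|=-u\cdot\chi_{\Phi(p)},\qquad u\in\mathscr K.\tag{4}$$

The next theorem shows that Definition 2.1 is forced on maps by the calculus of real set functions. Two classical facts are used: $L_1$ is weakly sequentially complete, and its weakly convergent sequences are uniformly integrable [8, IV.8].

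**Theorem 3.1.** *For $\Phi:U\to P_l(Y)$ the following are equivalent.*

(i) *$\Phi$ is differentiable on $U$.*

(ii) *$F\circ\Phi$ is differentiable for every differentiable real $F$ on an open set containing $\Phi(U)$.*

(iii) *$p\mapsto\langle w,\chi_{\Phi(p)}\rangle$ is differentiable for every $w\in L_\infty(Y;R^l)$.*

*Proof.* Only (iii) $\Rightarrow$ (i) needs proof. Fix $p$, and let $L_w$ be the derivative at $p$ in (iii). If $q_j\to p$ and $q_j\ne p$, the sequence $J(q_j)/\rho(p,q_j)$ is weakly bounded, hence bounded. Thus $\|J(q)\|\le C\rho(p,q)$ near $p$ for some $C$.

Take a sequence of partitions as in (3). For any $q$ the sums $\sum_iJ(q_{A_i}p)$ are weakly Cauchy. Their weak limit $u$ lies in $\mathscr K$, has norm at most $C\rho(p,q)$, and satisfies $\langle w,u\rangle=L_w(\chi_q-\chi_p)$ for all $w$. The equations $\langle w,Th\rangle=L_wh$ therefore define a linear map $T$ on the span of the increments. By (1), $\|Th\|\le2C\|h\|$, so $T$ and these equations extend to $H_k(X)$.

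For $q_j\to p$, $q_j\neq p$, the remainders

$$R_j=[J(q_j)-T(\chi_{q_j}-\chi_p)]/\rho(p,q_j)$$

tend weakly to $0$. The sets $E_j=\{J(q_j)\ne0\}$ have measure tending to $0$. Off $E_j$ we have $|R_j|=R_j\cdot\chi_{\Phi(p)}$ by (4). Hence, by uniform integrability,

$$\|R_j\|\le\langle\chi_{\Phi(p)},R_j\rangle+2\int_{E_j}|R_j|\,d\nu\to0.\qquad∎$$

The definitions in [6, 12] also allow unbounded derivatives. Preserving that larger class turns out to be a much stronger demand.

**Definition 3.2.** A real function $F$ is *differentiable in the wide sense* at $p$ if $F(q)=F(p)+\langle f,\chi_q-\chi_p\rangle+o(\rho(p,q))$ for some $f\in L_1(X;R^k)$.

Such an $F$ is continuous at $p$, and (3) remains valid. We normalize $f$ by $f\cdot\chi_p=0$, so that (3) with $q=a_Ap$ computes $\int_Af_a\,d\mu$.

**Theorem 3.3.** *Let $U$ be connected. A map $\Phi:U\to P_l(Y)$ satisfies condition* (ii) *of Theorem 3.1, with differentiability understood in the wide sense, if and only if it is affine.*

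*Proof.* An affine map $\Gamma$ is Lipschitz, and for integrable $w$ Lemma 2.3 gives

$$\langle w,\chi_{\Gamma(q)}\rangle=\text{const}+\sum_a\int_{\sigma\{q=a\}}w\cdot\chi_{\Gamma(a)}\,d\nu.$$

The $a$th term is an additive, absolutely continuous function of the set $\{q=a\}$, so it has an integrable density. This proves sufficiency.

For necessity fix $p$. The function $G(q)=\|J(q)\|=\nu(Y)-\langle\chi_{\Phi(p)},\chi_{\Phi(q)}\rangle$ has a wide-sense derivative $f$ at $p$. We claim that $G(q)=O(\rho(p,q))$. Otherwise there are $q_j\to p$ for which $s_j=\rho(p,q_j)$ and $t_j=G(q_j)$ are positive, $s_j/t_j\to0$, and $t_{j+1}<t_j/4$. Choose a smooth $\beta$ supported in $(\frac12,\frac32)$ with $\beta(1)=1$, and put $g(t)=\sum_js_j\beta(t/t_j)$. Then $g$ is $C^1$, $g(0)=g'(0)=0$, and $g(t_j)=s_j$.

By hypothesis $g\circ G$ has a wide-sense derivative $\tilde f$ at $p$. If $q$ differs from $p$ only on $\{|f|\le M\}$, then $G(q)=O(\rho(p,q))$ and so $g(G(q))=o(\rho(p,q))$. By (3), $\tilde f=0$ on $\{|f|\le M\}$ for every $M$. This contradicts $g(G(q_j))=\rho(p,q_j)$ and proves the claim.

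By the claim and (3), $\langle w,\chi_\Phi\rangle$ has a bounded derivative at $p$ whenever $w$ is bounded. As $p$ is arbitrary, Theorem 3.1 shows that $\Phi$ is differentiable. Put $T=D\Phi(p)$ and

$$W(q,A)=J(q)-J(q_Ap)-J(q_{X\setminus A}p).$$

If $q_j\to p$ and the $A_j$ are arbitrary, then $\langle w,W(q_j,A_j)\rangle=o(\rho(p,q_j))$ for every integrable $w$. Uniform boundedness gives $\|W(q_j,A_j)\|_\infty=O(\rho(p,q_j))$. Since $W$ has integer components, there is $\delta>0$ with $W(q,A)=0$ for all $A$ whenever $\rho(p,q)<\delta$. By (3), $J(q)=T(\chi_q-\chi_p)$ for these $q$. Hence $D\Phi$ is locally constant, and by connectedness this identity holds throughout $U$.

Finally, let $q\in P_k(X)$ be arbitrary and partition $X$ into sets $A_i$ of measure less than $\delta/2$. For $i\ne j$ we have $J(q_{A_i}p)+J(q_{A_j}p)=J(q_{A_i\cup A_j}p)$. By (4) and $|J|\le1$, the two summands have disjoint supports. Thus $\chi_{\Phi(p)}+T(\chi_q-\chi_p)=\chi_{\Phi(p)}+\sum_iJ(q_{A_i}p)$ represents a partition, and $\Phi$ is affine. ∎

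## 4. Rigidity and the Inverse Function Theorem

We return to Definition 2.1, under which many maps are not affine. The main theorem needs less than surjectivity of the derivative.

**Definition 4.1.** A bounded operator $T:H_k(X)\to H_l(Y)$ is *nondegenerate* if there is $c>0$ such that $\|\chi_BT\|>c$ whenever $\nu(B)>0$. Here $\chi_BT$ is the operator $h\mapsto\chi_B\,Th$.

**Result 4.2.** The nondegenerate operators form an open set. This set contains every operator whose range has finite codimension, and in particular every surjective operator.

*Proof.* Openness follows from $\|\chi_B(T-T')\|\le\|T-T'\|$. A range of finite codimension is closed, so there is $C$ such that each $u$ in it equals some $Th$ with $\|h\|\le C\|u\|$. The range contains a nonzero $u$ vanishing off $B$, since such functions form an infinite-dimensional space. Hence $\|\chi_BT\|\ge1/C$. ∎

The linearization of $S\mapsto S\times S$ at a set of intermediate measure takes values that are not characteristic functions. It is first shown that nondegeneracy prevents this.

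**Lemma 4.3.** *Let $\Phi:U\to P_l(Y)$ have a nondegenerate derivative $T$ at $p$. Then there is an affine $\Gamma$ with linear part $T$ and $\Gamma(p)=\Phi(p)$. Its homomorphism $\sigma$ has the following property for some $C>0$:*

$$\text{every }B\in\mathscr B\text{ lies in some }\sigma(A)\text{ with }\mu(A)\le C\nu(B).\tag{5}$$

*Proof.* Define functions on $Y$ by

$$\tau(q,A)=|T(\chi_A(\chi_q-\chi_p))|,\qquad\kappa(A)=\sum_{a=1}^k\tau(a,A).$$

By (3), $T(\chi_A(\chi_q-\chi_p))$ lies in $\mathscr K$ and has integer components. By (4), $\tau$ and $\kappa$ are therefore integer valued and additive in $A$. Where $\tau(q,A)\ge2$, the remainder $J(q_Ap)-T(\chi_A(\chi_q-\chi_p))$ has modulus at least $1$. Hence, uniformly in $q$,

$$\int\tau(q,A)\,d\nu\le\|T\|\mu(A),\qquad\nu\{\tau(q,A)\ge2\}=o(\mu(A)).\tag{6}$$

For $B\in\mathscr B$ let $\varphi_B$ be the density of the measure $A\mapsto\int_B\kappa(A)\,d\nu$. With $c$ as in Definition 4.1, put $B^*=\{\varphi_B>c/2\}$. Then $B^*$ increases with $B$, and

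$$\mu(B^*)\le\frac2c\int_B\kappa(X)\,d\nu,\qquad\kappa(B^*)\ge1\text{ on }B.\tag{7}$$

The first statement is Markov's inequality. For the second, let $B_0=B\cap\{\kappa(B^*)=0\}$. Then $\varphi_{B_0}$ vanishes on $B^*$ and is at most $c/2$ elsewhere. Applying (1) to simple $h$ gives

$$\|\chi_{B_0}Th\|\le\sum_a\int|h_a|\,\varphi_{B_0}\,d\mu\le c\|h\|,$$

so $B_0$ is null.

We next prove that $\tau(q,X)\le1$ for every $q$. Fix $q$ and $M$, and let $B=\{\tau(q,X)\ge2,\ \kappa(X)\le M\}$. Partition $X$ into sets $A_1,\dots,A_N$ of equal measure, and put

$$B_i=B\cap\{\tau(q,A_i)\ge1\},\qquad G_i=A_i\cup B_i^*.$$

By (6) and (7), $\mu(G_i)\le(1+2M\|T\|/c)\,\mu(X)/N$. We claim that at almost every point of $B$ one of the $kN$ functions

$$\tau(q_{A_i}a,\,G_i)=\tau(q,A_i)+\tau(a,\,B_i^*\setminus A_i)$$

is at least $2$. This is clear where some $\tau(q,A_i)\ge2$. The rest of $B$ is covered by the sets $B_i\cap B_j$, $i\ne j$. Put $A=(B_i\cap B_j)^*$, a subset of $B_i^*\cap B_j^*$. Since $A_i$ and $A_j$ are disjoint, on $B_i\cap B_j$ we have

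$$1\le\kappa(A)\le\kappa(A\setminus A_i)+\kappa(A\setminus A_j)\le\kappa(B_i^*\setminus A_i)+\kappa(B_j^*\setminus A_j),$$

and the claim follows. By (6), $B$ is covered by $kN$ sets whose measures are uniformly $o(1/N)$. Thus $B$ is null for every $M$, and $\tau(q,X)\le1$.

It follows that $T(\chi_q-\chi_p)$ is almost everywhere of the form $e_b-\chi_{\Phi(p)}$. Hence $\chi_{\Gamma(q)}=\chi_{\Phi(p)}+T(\chi_q-\chi_p)$ defines an affine map. Now $\kappa(X)\le k$, and $\{\kappa(A)\ge1\}\subset\sigma(A)$ by Lemma 2.3(a). So (7) gives (5) with $A=B^*$ and $C=2k/c$. ∎

Two affine maps of a normed space that differ by $\eta$ on a ball of small radius $r$ may differ by about $\eta/r$ on a unit ball. The decisive fact here is that the factor $1/r$ does not occur. Let $d(\Gamma,\Gamma')=\sup_q\rho(\Gamma(q),\Gamma'(q))$, and let $d_{p,r}$ be the same supremum over $\rho(p,q)\le r$.

**Definition 4.4.** An affine map $\Gamma$ is *$C$-stiff* if for every affine $\Gamma'$, every $p$, and every $r>0$,

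$$\min\{d(\Gamma,\Gamma'),\,r/C\}\le(k+1)\,d_{p,r}(\Gamma,\Gamma').$$

This property is preserved when $C$ is increased and under limits in the metric $d$.

**Lemma 4.5.** *An affine map satisfying* (5) *is $C$-stiff.*

*Proof.* Let $\sigma'$ be the homomorphism of $\Gamma'$. Given $q$, choose $B\subset\{\Gamma(q)\ne\Gamma'(q)\}$ with

$$\nu(B)=\min\{\rho(\Gamma(q),\Gamma'(q)),\,r/C\}.$$

By (5) there is $A$ with $B\subset\sigma(A)$ and $\mu(A)\le r$. On $B\cap\sigma'(A)$, Lemma 2.3(b) gives

$$\Gamma(q_Ap)=\Gamma(q)\ne\Gamma'(q)=\Gamma'(q_Ap).$$

On $B\setminus\sigma'(A)$, Lemma 2.3(c) shows that the $\Gamma'(a_Ap)$ all agree while the $\Gamma(a_Ap)$ do not. Thus at almost every point of $B$ the two maps disagree on one of the $k+1$ partitions $q_Ap$ and $a_Ap$, $a=1,\dots,k$. All of these lie within $r$ of $p$, so $\nu(B)\le(k+1)d_{p,r}(\Gamma,\Gamma')$. ∎

The category argument in the next proof follows a classical pattern, that of the Looman–Menchoff theorem [14].

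**Theorem 4.6.** *Let $U\subset P_k(X)$ be open and connected, and let $\Phi:U\to P_l(Y)$ have a nondegenerate derivative at every point. Then $\Phi$ is affine.*

*Proof.* Let $\Gamma_p$ be the affine map given by Lemma 4.3 at $p$. Since $\Phi(p)=\Gamma_p(p)$, it suffices to prove that $p\mapsto\Gamma_p$ is locally constant.

Call a triple $(C,\varepsilon,\delta)$ of positive rationals *admissible* if $\lambda=3(k+1)\varepsilon$ is less than $1/C$. For such a triple and any $C$-stiff $\Gamma$,

$$d_{p,r}(\Gamma,\Gamma')\le3\varepsilon r\quad\text{implies}\quad d(\Gamma,\Gamma')\le\lambda r.\tag{8}$$

Let $E=E(C,\varepsilon,\delta)$ consist of those $p$ for which $\mathbf B(p,\delta)\subset U$, the map $\Gamma_p$ is $C$-stiff, and

$$\rho(\Phi(q),\Gamma_p(q))\le\varepsilon\rho(p,q)\qquad\text{for all }q\in\mathbf B(p,\delta).$$

By Lemmas 4.3 and 4.5, these countably many sets cover $U$, even if only triples with $\lambda$ below a prescribed positive number are used.

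*Step 1. If $p,p'\in E$ and $\rho(p,p')<\delta/2$, then $d(\Gamma_p,\Gamma_{p'})\le\lambda\rho(p,p')$.* Put $r=\rho(p,p')$. On the closed ball of radius $r$ about $p$, the maps $\Gamma_p$ and $\Gamma_{p'}$ are within $\varepsilon r$ and $2\varepsilon r$ of $\Phi$, respectively. Now apply (8).

*Step 2. $E$ is closed.* Let $p_j\in E$ and $0<r_j=\rho(p_j,p)\to0$. Then $\mathbf B(p,\delta)\subset U$. For large $j$, differentiability at $p$ shows that $\Gamma_p$ is within $\varepsilon r_j$ of $\Phi$ on the closed ball of radius $r_j$ about $p$. On that ball $\Gamma_{p_j}$ is within $2\varepsilon r_j$ of $\Phi$. Applying (8) to the stiff map $\Gamma_{p_j}$ gives $d(\Gamma_{p_j},\Gamma_p)\to0$. The conditions defining $E$ therefore pass to the limit.

*Step 3. If $p\mapsto\Gamma_p$ is $d$-continuous on an open ball in $U$, it is constant there.* Let $\gamma$ be an isometric path in the ball, defined on $[0,L]$ and starting at the center. Put $\psi(t)=d(\Gamma_{\gamma(t)},\Gamma_{\gamma(0)})$, and let $\eta>0$. Divide $[0,L]$ into countably many disjoint Borel sets, each contained in some $\gamma^{-1}(E(C,\varepsilon,\delta))$ with $\lambda\le\eta$ and having diameter less than the corresponding $\delta/2$. By Step 1, $\psi$ is $\eta$-Lipschitz on each of these sets. Its range thus has outer Lebesgue measure at most $\eta L$. That range is an interval containing $0$, and $\eta$ is arbitrary, so $\psi=0$.

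*Step 4.* Let $Z$ be the set of points of $U$ near which $p\mapsto\Gamma_p$ is not constant, and suppose that $Z\ne\varnothing$. It is closed in $U$. By Baire's theorem and Step 2 there are $z\in Z$, an admissible triple, and $0<R<\delta/6$ such that $Z\cap\mathbf B(z,4R)\subset E$. We show that $p\mapsto\Gamma_p$ is continuous on $\mathbf B(z,R)$. Only points $p\in Z\cap\mathbf B(z,R)$ need attention.

Let $s=\rho(p,p')<R$. If $p'\in Z$, then $d(\Gamma_p,\Gamma_{p'})\le\lambda s$ by Step 1. Otherwise $r=\operatorname{dist}(p',Z)$ lies in $(0,s]$. The ball $\mathbf B(p',r)$ is a connected subset of $U\setminus Z$, so $\Phi=\Gamma_{p'}$ on it and on its closure. Choose $p''\in Z$ with $\rho(p',p'')<2r$. Then $\rho(z,p'')<4R$, so $p''\in E$ and

$$d_{p',r}(\Gamma_{p''},\Gamma_{p'})\le3\varepsilon r.$$

By (8), $d(\Gamma_{p''},\Gamma_{p'})\le\lambda s$. Since $\rho(p,p'')<3s<\delta/2$, Step 1 gives $d(\Gamma_p,\Gamma_{p''})\le3\lambda s$. In all cases $d(\Gamma_p,\Gamma_{p'})\le4\lambda s$, which proves continuity. Step 3 now contradicts $z\in Z$. ∎

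**Corollary 4.7.** *If $U$ is connected, $\Phi:U\to P_l(Y)$ is $C^1$, and $D\Phi(p_0)$ is nondegenerate for one $p_0\in U$, then $\Phi$ is affine on all of $U$.*

*Proof.* The set $\{p:D\Phi(p)=D\Phi(p_0)\}$ is closed in $U$. By Result 4.2, Theorem 4.6 applies on a small ball about each of its points, so it is also open. Hence it equals $U$, and Theorem 4.6 applies on $U$. ∎

In finite dimensions an everywhere invertible derivative gives local invertibility (see [13]). For $n$-set functions the conclusion is global and explicit.

**Theorem 4.8** (Inverse function theorem). *Let $U\subset\mathscr A^n$ be open and connected, and let $\Phi:U\to\mathscr B^m$ be differentiable. Suppose that $D\Phi$ is invertible at every point, or that $\Phi$ is $C^1$ and $D\Phi$ is invertible at one point. Then*

$$\Phi(S)=B\,\Delta\,\sigma(S),\qquad S\in U,\tag{9}$$

*where $B\in\mathscr B^m$ and $\sigma:\mathscr A^n\to\mathscr B^m$ is an isomorphism of Boolean algebras with $\sigma$ and $\sigma^{-1}$ bounded. In particular, $\Phi$ is injective, its image is open, and its inverse is affine.*

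*Proof.* By passing to disjoint copies, assume $n=m=1$. By Theorem 4.6 or Corollary 4.7, $\Phi$ extends to an affine $\Gamma$ with invertible linear part $T$. Put $B=\Gamma(\varnothing)$. Lemma 2.3(c) gives $\Gamma(S)=B\,\Delta\,\sigma(S)$, so that $(1-2\chi_B)T\chi_S=\chi_{\sigma(S)}$.

Since $T$ is bounded below, $\sigma$ is bi-Lipschitz and has closed range. Since $T$ is onto, $\sigma(X)=Y$. Thus $\sigma(\mathscr A)$ is a closed subalgebra of $\mathscr B$, hence is closed under countable unions. Every function $(1-2\chi_B)Th$ is measurable with respect to it, and these functions exhaust $L_1(Y)$. Therefore $\sigma(\mathscr A)=\mathscr B$. ∎

The question of Section 1 can now be answered. For $k=2$, formula (10) below is the same as (9).

**Theorem 4.9.** *Let $\Phi$ be a bijection of a nonempty connected open set $U\subset P_k(X)$ onto an open set $V\subset P_l(Y)$. Then $\Phi$ is a change of variables if and only if $k=l$ and*

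$$\Phi(p)(y)=\pi_y(a)\qquad\text{for }y\in\sigma\{p=a\},\quad a=1,\dots,k,\tag{10}$$

*where $\sigma:\mathscr A\to\mathscr B$ is an isomorphism with $\sigma$ and $\sigma^{-1}$ bounded, and $\pi_y$ is a measurable family of permutations of $\{1,\dots,k\}$. The same holds if Definition 2.4 is read in the wide sense.*

*Proof.* The rule $\sigma_*\chi_A=\chi_{\sigma(A)}$ defines a bounded operator from $L_1(X)$ to $L_1(Y)$. The map (10) is affine, with linear part $h\mapsto\sum_a(\sigma_*h_a)\,e_{\pi_y(a)}$, and its inverse has the same form. Theorems 3.1 and 3.3 give sufficiency.

Conversely, let $\Phi$ be a change of variables. By Theorem 3.1, $\Phi$ and $\Phi^{-1}$ are differentiable. Hence $V$ is connected, and by the chain rule all the derivatives are invertible. By Theorem 4.6 the two maps extend to affine maps $\Gamma$ and $\Gamma'$. In the wide sense this follows directly from Theorem 3.3. The extensions are mutually inverse, since affine maps that agree on an open set are equal.

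Let $\sigma,\sigma'$ be their homomorphisms. If $p$ and $q$ differ exactly on $A$, two applications of Lemma 2.3(a) show that $A\subset\sigma'(\sigma(A))$. The same holds for $X\setminus A$, so $\sigma'(\sigma(A))=A$. By symmetry $\sigma'=\sigma^{-1}$. With $\pi_y(a)=\Gamma(a)(y)$, Lemma 2.3(b) gives (10). Every constant partition of $Y$ is a value of $\Gamma$, so almost every $\pi_y$ is onto and $k\ge l$. By symmetry $k=l$, and $\pi_y$ is a permutation. ∎

**Corollary 4.10.** *If $k\ge3$, no change of variables carries a nonempty open subset of $P_k(X)$ onto an open subset of any $\mathscr B^m$.*

*Proof.* By Theorem 3.1 its restriction to a ball would again be a change of variables, contrary to Theorem 4.9 with $l=2$. ∎

Thus the partition constraint cannot be removed, even locally. The obstruction is not a metric one: the Venn diagram of $n$ sets defines an affine bi-Lipschitz bijection of $P_{2^n}(X)$ onto $\mathscr A^n$.

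## 5. Approximation

It is now shown that the preceding results are not caused by a shortage of differentiable maps. In this section $L_1(X)$ and $L_1(Y)$ are separable. Any two separable atomless probability algebras are isomorphic by a measure-preserving map [9, Section 41]. After rescaling we may therefore take $X=[0,1]$ and $Y=[0,1]^{\mathbb N}$.

If $f$ and $g$ depend on disjoint sets of coordinates of $Y$, then $\|fg\|_1=\|f\|_1\|g\|_1$. The product rule therefore applies to $C^1$ maps whose values depend on fixed disjoint sets of coordinates.

The first step is a set-valued bump function. The device of sampling $S$ at independent points is that of the Bernoulli factories of [11]. We use Hoeffding's inequality [10]: a binomial variable with $N$ trials falls at least $s$ below its mean with probability at most $\exp(-2s^2/N)$.

**Lemma 5.1.** *Let $p_0\in P_k(X)$ and $0<r<R<1$. There is a $C^1$ map $\Lambda:P_k(X)\to\mathscr B$ with $\Lambda(p)=Y$ for $\rho(p,p_0)\le r$ and $\Lambda(p)=\varnothing$ for $\rho(p,p_0)\ge R$. Its values can be made to depend only on a prescribed infinite set of coordinates.*

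*Proof.* Fix $0<\alpha<1$ and disjoint blocks $I_j$ of $j$ coordinates, $j\ge1$. For $S\in\mathscr A$, let $f_j(S)$ be the characteristic function of the set of $y$ such that $y_i\in S$ for more than $\alpha j$ indices $i\in I_j$. Its integral is a binomial tail probability $u_j(t)$, where $t=\mu(S)$. By the central limit theorem, $u_j(\alpha)\to\frac12$.

As a polynomial of degree at most one in each $\chi_S(y_i)$, the map $f_j$ is $C^1$. Its derivative is $h\mapsto\sum_{i\in I_j}h(y_i)g_i$, where $g_i$ indicates that exactly $\lfloor\alpha j\rfloor$ of the other coordinates in $I_j$ lie in $S$. Hence $\|Df_j(S)\|\le u_j'(t)\le j$.

Put $F_N=f_1\cdots f_N$. By the product rule, both $F_{N-1}-F_N=F_{N-1}(1-f_N)$ and its derivative have norm at most

$$N^2\,[1-u_N(t)+u_N'(t)]\ \max_{j<N}\prod_{i<N,\ i\ne j}u_i(t).\tag{11}$$

Let $N$ be large. If $t\ge\alpha+N^{-1/3}$, Hoeffding's inequality bounds the bracket by $(N+1)\exp(-N^{1/3})$. If $t<\alpha+N^{-1/3}$, the bracket is at most $N+1$, and

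$$u_i(t)\le u_i(\alpha)+iN^{-1/3}\le\tfrac34\qquad\text{for }i_0\le i\le N^{1/4},$$

where $i_0$ depends only on $\alpha$. So the suprema over $t$ of (11) are summable in $N$.

Thus $F_N$ and $DF_N$ converge uniformly. By the mean value inequality, the limit defines a $C^1$ map $\Theta_\alpha:\mathscr A\to\mathscr B$. The measure of $\Theta_\alpha(S)$ is $\theta_\alpha(t)=\prod_ju_j(t)$. This function is nondecreasing, vanishes on $[0,\alpha]$, and equals $1$ at $t=1$. It is positive for $t>\alpha$, since then each $u_j(t)>0$ and $\sum_j(1-u_j(t))<\infty$.

Let $\iota:\mathscr B\to\mathscr A$ be a measure-preserving isomorphism, and choose $\beta$ with $1-\theta_r(R)<\beta<1$. The maps $p\mapsto\{p\ne p_0\}$, complementation, and $\iota$ are affine. Hence

$$\Lambda(p)=\Theta_\beta\big(\iota(Y\setminus\Theta_r(\{p\ne p_0\}))\big)$$

is $C^1$, and it has the required values. Renaming coordinates gives the last assertion. ∎

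The locally finite covering in the next proof is the one used for smooth approximation in Banach spaces [4]. Independence takes the place of convex combinations.

**Theorem 5.2.** *Let $L_1(X)$ and $L_1(Y)$ be separable, let $U\subset P_k(X)$ be open, and let $\Psi:U\to P_l(Y)$ and $\varepsilon:U\to(0,\infty)$ be continuous. There is a $C^1$ map $\Phi:U\to P_l(Y)$ with $\rho(\Phi(p),\Psi(p))<\varepsilon(p)$ for all $p$. Moreover, $\Phi(U)$ is of first category and no $D\Phi(p)$ has dense range.*

*Proof.* Partitions depending on finitely many coordinates are dense in $P_l(Y)$. By separability there are such partitions $s_1,s_2,\dots$ and balls $\mathbf B(p_j,r_j)$ covering $U$, with $r_j<\frac13$ and $\mathbf B(p_j,3r_j)\subset U$, such that

$$\rho(s_j,\Psi(p))<\varepsilon(p)/3\qquad\text{for }p\in\mathbf B(p_j,3r_j).\tag{12}$$

Choose pairwise disjoint infinite sets of coordinates $I_{ij}$, $1\le i\le j$, such that $s_1,\dots,s_j$ do not depend on the coordinates in $I_{ij}$. By Lemma 5.1 there are $C^1$ maps $\Lambda_{ij}$, with values depending only on $I_{ij}$, such that

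- $\Lambda_{jj}=Y$ on $\mathbf B(p_j,2r_j)$ and $\Lambda_{jj}=\varnothing$ off $\mathbf B(p_j,3r_j)$;
- for $i<j$, $\Lambda_{ij}=\varnothing$ on $\mathbf B(p_i,r_i)$ and $\Lambda_{ij}=Y$ off $\mathbf B(p_i,2r_i)$.

Put $Q_j(p)=\bigcap_{i\le j}\Lambda_{ij}(p)$. Starting from the constant partition $\Phi_0(p)=1$, let $\Phi_j(p)$ equal $s_j$ on $Q_j(p)$ and $\Phi_{j-1}(p)$ elsewhere. The coordinates used by $Q_j$ are not used by $\Phi_{j-1}$ or by $s_1,\dots,s_j$. Each $\Phi_j$ is therefore $C^1$. On $\mathbf B(p_i,r_i)$ we have $\Phi_j=\Phi_i$ for all $j\ge i$, so $\Phi=\lim\Phi_j$ is $C^1$.

Given $p$, let $j$ be least with $p\in\mathbf B(p_j,2r_j)$. Then $Q_j(p)=Y$ and $\Phi_j(p)=s_j$. For $i>j$ and $t=\nu(Q_i(p))$, independence gives

$$\rho(\Phi_i(p),s_j)=t\,\rho(s_i,s_j)+(1-t)\,\rho(\Phi_{i-1}(p),s_j).$$

If $t>0$, then $p\in\mathbf B(p_i,3r_i)$, and $\rho(s_i,s_j)<2\varepsilon(p)/3$ by (12). By induction $\rho(\Phi(p),s_j)<2\varepsilon(p)/3$, and (12) gives the required estimate.

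Finally, on $\mathbf B(p_i,r_i)$ the values of $\Phi$ do not depend on the coordinates in $I_{i+1,i+1}$. Such partitions form a closed nowhere dense set. By (3), the range of $D\Phi(p)$ lies in the corresponding proper closed subspace of $H_l(Y)$. ∎

**Corollary 5.3.** *Let $L_1(X)$ be separable and let $Z\subset\mathscr A^n$ be nonempty and closed. There is an everywhere differentiable $\Phi:\mathscr A^n\to\mathscr A^n$ whose derivative is the identity on $Z$ and is not surjective at any other point. If $Z$ is a single point, the image of $\Phi$ can be taken to have empty interior.*

*Proof.* Let $\Phi$ be the identity on $Z$. Off $Z$, apply Theorem 5.2 to the identity with $\varepsilon(S)=\operatorname{dist}(S,Z)^2$. For $S^*\in Z$ we then have $\rho(\Phi(S),S)\le\rho(S,S^*)^2$, so $D\Phi(S^*)$ is the identity. The remaining assertions follow from Theorem 5.2 and Baire's theorem. ∎

Thus continuity of the derivative cannot be dropped from Corollary 4.7 or from the second alternative in Theorem 4.8, even when the derivative is the identity on a whole ball.

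## 6. Remarks

Three points may be added. First, partial derivatives in the sense of [6, Definition 3.2] do not suffice for Theorem 4.8. The bi-Lipschitz involution $(S_1,S_2)\mapsto(S_1,S_1\Delta S_2)$ is affine in each variable separately. Its partial derivatives form an invertible triangular operator at every point, yet it is not affine.

Second, the maps (10) preserve the class of functions $c+\langle w,\chi_p\rangle$. A constraint function that is not locally of this form therefore cannot be brought to this form by any change of variables. Multiplier rules for nonlinear equality constraints must be obtained by other means.

Third, Theorem 4.6 says nothing about a differentiable homeomorphism whose derivative is somewhere degenerate. Whether every such homeomorphism of $\mathscr A^n$ is affine is not decided here.

## References

1. A. Ahmadi and J.-P. Magnot, On diffeologies for power sets and measures, arXiv:2303.11942 (2023).
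2. J. Appell and P. P. Zabrejko, "Nonlinear Superposition Operators," Cambridge Univ. Press, Cambridge, 1990.
3. C. Bessaga and A. Pełczyński, On spaces of measurable functions, *Studia Math.* **44** (1972), 597–615.
4. R. Bonic and J. Frampton, Smooth functions on Banach manifolds, *J. Math. Mech.* **15** (1966), 877–898.
5. P. J. Cameron and S. Tarzi, Limits of cubes, *Topology Appl.* **155** (2008), 1454–1461.
6. H. W. Corley, Optimization theory for $n$-set functions, *J. Math. Anal. Appl.* **127** (1987), 193–205.
7. H. W. Corley and S. D. Roberts, A partitioning problem with applications in regional design, *Oper. Res.* **20** (1972), 1010–1019.
8. N. Dunford and J. T. Schwartz, "Linear Operators, Part I," Interscience, New York, 1958.
9. P. R. Halmos, "Measure Theory," Van Nostrand, New York, 1950.
10. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.
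11. M. S. Keane and G. L. O'Brien, A Bernoulli factory, *ACM Trans. Model. Comput. Simul.* **4** (1994), 213–219.
12. R. J. T. Morris, Optimal constrained selection of a measurable subset, *J. Math. Anal. Appl.* **70** (1979), 546–562.
13. J. Saint Raymond, Local inversion for differentiable functions and the Darboux property, *Mathematika* **49** (2002), 141–158.
14. S. Saks, "Theory of the Integral," 2nd ed., Monografie Matematyczne, Warsaw, 1937.
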